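\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bD}{\mathbf D}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bT}{\boldsymbol\Theta}
\newcommand{\bl}{\boldsymbol\lambda}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\toP}{\stackrel{P}{\to}}
\DeclareMathOperator{\conv}{conv}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title[Hidden regular variation and ranks]{Hidden regular variation on general cones: Estimation from ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}

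\begin{document}

\begin{abstract}
Mitra and Resnick proved that ranks consistently estimate the hidden limit measure on the cone where at least $l$ of $d$ components are positive. We extend this to the complement of an arbitrary closed cone $\F$, for every intermediate sequence and with no second order condition. The extension discards observations whose distance to $\F$ is below their rank noise. Without this screening, the theorem is true if and only if $\F$ is a union of coordinate faces. For every cone in the plane, and for large classes of cones in higher dimensions, we determine exactly how many order statistics the unscreened estimator needs. Under a moment-type condition, the screened estimator is as accurate as if the margins were known.

\vskip 0.2cm
\noindent{\it Keywords}: Hidden regular variation; rank transform; spectral measure; intermediate sequence; risk sets.
\end{abstract}

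\maketitle

\section{Introduction}

The joint tail of a risk vector $\bZ$ is commonly studied after each component has been brought to the standard Pareto scale. If $\bY$ is the standardized vector, regular variation means that $tP[\bY/t\in\cdot\,]$ has a limit. This limit may be carried by a closed cone $\F$ smaller than the orthant $\R_+^d$, and then it says nothing useful about risk sets away from $\F$. {\it Hidden regular variation} (HRV) supplies a second approximation,
\begin{equation}\label{hrv}
tP[\bY/b(t)\in\cdot\,]\to\nu(\cdot)\quad\text{on }\R_+^d\setminus\F,\qquad b(t)/t\to0 .
\end{equation}
The idea goes back to Ledford and Tawn \cite{LT} and Resnick \cite{R02}, for whom $\F$ consists of the axes.

In practice the margins are unknown and $\bY$ is replaced by ranks. Heffernan and Resnick \cite{HR} justified this when the axes are removed. Mitra and Resnick \cite{MR} treated the cones $\mathbb E^{(l)}$ on which at least $l$ components are positive. Their central result \cite[Propositions 3.1, 3.5 and 3.7]{MR} factors $\nu$ into a Pareto measure of index $\alpha$ and a probability measure $S$, the hidden angular measure. It shows that rank estimators based on the $k$ most extreme of $n$ observations are consistent whenever $k\to\infty$ and $k/n\to0$. For pairs of components with the axes removed, asymptotic normality of rank estimators is proved in \cite{DDFH,LEV}.

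Mitra and Resnick close by raising the problem of other deleted cones, such as the diagonal. The model for general $\F$ was developed in \cite{DMR,LRR}, and estimation is discussed in \cite{DMR}. Diagonals and wedges, which arise in network and financial data, are studied in \cite{DR17,WR}. We know of no theorem that justifies the use of ranks for these cones.

There is a real obstacle. An observation of rank $r$ from the top has size about $n/r$, and ranks locate it only to within about $n/r^{3/2}$. Such errors move a point along a coordinate face, but they move it across a slanted boundary. The largest observations in $\F$ can thus appear to be farther from $\F$ than the true hidden extremes. We prove three results.

First, the theorem of Mitra and Resnick holds for {\it every} closed cone $\F$ and every intermediate $k$, once observations within rank noise of $\F$ are discarded (Theorem \ref{main}). Nothing beyond \eqref{hrv} and continuity of the margins is assumed. On $\mathbb E^{(l)}$ nothing is discarded and their theorem is recovered.

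Second, the unscreened estimator has this property only when $\F$ is a union of coordinate faces (Theorem \ref{sharp}). For $\alpha>1$ and $b(t)\sim ct^{1/\alpha}$, it is consistent for all distributions exactly under the following conditions.
\begin{center}
\begin{tabular}{ll}
Deleted cone & Condition on $k$\\ \hline
union of coordinate faces & none\\
diagonal & $\liminf k/n^{(\alpha-1)/(2\alpha-1)}>0$\\
wedge around the diagonal & $k/n^{(2\alpha-2)/(3\alpha-2)}\to\infty$
\end{tabular}
\end{center}

Third, screening costs nothing asymptotically. Under a moment-type condition on the angle and a local condition on the radial tail, the screened estimators differ by $o_P(k^{-1/2})$ from those that use the true margins (Theorem \ref{oracle}). This yields confidence intervals for probabilities of risk sets. In the same situation, the unscreened estimator can have an error larger than $k^{-1/3}$ even when it is consistent.

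\subsection{Outline}
Section \ref{sec:model} describes the model and gives examples. Section \ref{sec:est} introduces the screened estimators and proves their consistency. Section \ref{sec:plain} decides when screening may be omitted, and Section \ref{sec:risk} treats accuracy and risk sets. Section \ref{sec:end} lists open issues. The longer proofs are in the appendices.

\subsection{Notation}

\subsubsection{{\bf Vectors and cones}}
We follow \cite{MR} in writing $\bx=(x^1,\dots,x^d)$, with $x^{(l)}$ for the $l$-th largest component. Here $d\ge2$, $\one=(1,\dots,1)$, and $\|\cdot\|$ is the maximum norm. Operations on vectors are componentwise. Throughout, $\F\ne\R_+^d$ is a closed cone in $\R_+^d=[0,\infty)^d$ containing $\mathbf 0$. It need not be convex. Put
$$\rho(\bx)=\min_{\by\in\F}\|\bx-\by\|,\qquad \aleph=\{\bx\in\R_+^d:\rho(\bx)=1\}.$$
The function $\rho$ is homogeneous and $1$-Lipschitz, and $\rho(\bx)\le\|\bx\|$. We call $\F$ a {\it coordinate cone} if it is a union of faces $\{\bx: x^j=0\text{ for }j\in J\}$, $J\in\mathcal J$. In that case
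\begin{equation}\label{minmax}
\rho(\bx)=\min_{J\in\mathcal J}\max_{j\in J}x^j .
\end{equation}

\subsubsection{{\bf Measures and convergence}}
We write $\epsilon_x$ for a point mass, $S(f)=\int f\,dS$, and $\nu_\alpha(x,\infty)=x^{-\alpha}$. For random measures, $\Rightarrow$ means weak convergence in probability. On $(0,\infty)\times\aleph$ it refers to the restrictions to $(c,\infty)\times\aleph$ for all $c>0$. A sequence $k=k_n$ is {\it intermediate} if $k\to\infty$ and $k/n\to0$. ``With high probability'' means with probability tending to one. Constants $c,C>0$ do not depend on $n$ and may change from line to line.

\subsubsection{{\bf Anti-ranks}}
Let $\bZ,\bZ_1,\dots,\bZ_n$ be iid with continuous marginal distribution functions $F_j$, and let $Y_i^j=1/(1-F_j(Z_i^j))$. Define
$$r_i^j=\#\{i':Z_{i'}^j\ge Z_i^j\},\qquad r_i=\min_j r_i^j,\qquad \hat Y_i^j=n/r_i^j .$$
The true and the estimated polar coordinates are
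$$R_i=\rho(\bY_i),\quad \bT_i=\bY_i/R_i,\qquad \hat R_i=\rho(\hat\bY_i),\quad \hat\bT_i=\hat\bY_i/\hat R_i .$$
Angles are used only when the radius is positive.

\section{Hidden regular variation on a general cone}\label{sec:model}

\subsection{The model}
We assume that $P[R>t]$ is regularly varying with index $-\alpha$ and that, as $t\to\infty$,
\begin{equation}\label{model}
tP[R>t]\to0,\qquad P[\bT\in\cdot\mid R>t]\Rightarrow S ,
\end{equation}
where $S$ is a probability measure on $\aleph$. References to \eqref{model} include the regular variation of $R$. This is the polar form of \eqref{hrv}, with convergence on continuity sets at positive distance from $\F$ \cite[Section 3.2]{DMR}. In polar coordinates $\nu$ becomes $\nu_\alpha\times S$. Necessarily $\alpha\ge1$.

If $\F$ is a coordinate cone, we allow $\aleph$ to be replaced by its closure in $[0,\infty]^d$. This admits the limit measures with mass at infinity that occur in \cite{MR}.

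Let $b(t)$ be the $(1-1/t)$-quantile of $R$. For an intermediate sequence $k$ set
$$b=b(n/k),\qquad m=n/b .$$
About $k$ observations have $R_i>b$, and about $m$ exceed $b$ in any one component. By \eqref{model}, $k/m\to0$.

We use two facts from \cite[Chapter 1]{BGT}. Potter's bound states that for $\alpha'<\alpha$ we have $P[R>xt]\le Cx^{-\alpha'}P[R>t]$ for all $x\ge1$ and all large $t$. Karamata's theorem states that $E[R;R>t]\sim\frac{\alpha}{\alpha-1}tP[R>t]$ if $\alpha>1$.

\subsection{Examples}

\begin{ex}\label{ex:MR}
The cone $\F=\{x^{(l)}=0\}$ is a coordinate cone with $\rho(\bx)=x^{(l)}$. The standardizing functions of \cite{MR} are asymptotic to $1/(1-F_j)$, so for continuous margins HRV on $\mathbb E^{(l)}$ in their sense implies \eqref{model}. The diagonal, for which $\rho(\bx)=(x^{(1)}-x^{(d)})/2$, is not a coordinate cone. Neither is a wedge $\{c_1x^1\le x^2\le c_2x^1\}$ with $0<c_1<1<c_2$.
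\end{ex}

If $\bY$ is regularly varying with limit measure carried by $\F$, then the barycentre of its spectral measure is a multiple of $\one$. Hence $\one$ lies in the convex hull $\conv\F$. The next example shows that every such cone carries HRV. It is a mixture of the type used in \cite{MaR,DR15}, adjusted to have exact Pareto margins.

\begin{ex}\label{ex:rays}
Let $\alpha>1$ and $\one=\bv_1+\dots+\bv_N$ with $\bv_q\in\F\setminus\{\mathbf 0\}$. Choose $\bv_{N+1},\bv_{N+2}\in(0,\infty)^d$ with $\bv_{N+1}\notin\F$ and
$$\bv_{N+1}^{\alpha}+\bv_{N+2}^{\alpha}=\sum_{q\le N}\bv_q^{\alpha}.$$
Any sufficiently short positive vector outside $\F$ can serve as $\bv_{N+1}$. Fix a large $t_0$, and let a label $L$ and a length $\zeta$ satisfy, for $t\ge t_0$,
$$P[L=q,\zeta>t]=\begin{cases}t^{-1}-t^{-\alpha},&q\le N,\\ t^{-\alpha},&q=N+1,N+2.\end{cases}$$
With the remaining probability let $\zeta=0$. Put $\bX=\zeta\bv_L$. The terms of order $y^{-\alpha}$ cancel, so $P[X^j>y]=1/y$ for all $y$ beyond some $y_0>1$.

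Replace each component $X^j\le y_0$ by an independent standard Pareto variable conditioned to lie in $[1,y_0]$. The resulting vector $\bY$ has standard Pareto margins, and $\|\bY-\bX\|\le y_0$. It is regularly varying with limit measure on the rays through $\bv_1,\dots,\bv_N$. If $L\le N$ then $R\le y_0$. If $L>N$ and $\zeta$ is large then $\bY=\bX$. Thus $P[R>t]=ct^{-\alpha}$ for large $t$, and \eqref{model} holds with $S$ concentrated on at most two points.
\end{ex}

\section{Estimation techniques}\label{sec:est}

\subsection{The screened estimators}
If $\F$ is a coordinate cone, retain all observations. Otherwise retain observation $i$ if and only if
\begin{equation}\label{screen}
\hat R_i\ \ge\ \|\hat\bY_i\|\,\frac{\log(k+r_i)}{\sqrt{r_i}}\ =\ \frac{n\log(k+r_i)}{r_i^{3/2}} .
\end{equation}
Put $R_i^*=\hat R_i$ if $i$ is retained and $R_i^*=0$ if not. Let $\hat I$ index the $k$ largest $R_i^*$, with ties broken arbitrarily, and define
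$$\hat b=\min_{i\in\hat I}R_i^*,\qquad \frac1{\hat\alpha}=\frac1k\sum_{i\in\hat I}\log\frac{R_i^*}{\hat b},\qquad \hat S=\frac1k\sum_{i\in\hat I}\epsilon_{\hat\bT_i}.$$
On $\mathbb E^{(l)}$ these are the estimators of \cite{MR}, apart from the treatment of at most $d$ ties at the threshold.

\begin{thm}\label{main}
Let $\F$ be any closed cone, assume \eqref{model}, and let $k$ be any intermediate sequence. Then
$$\hat b/b\toP1,\qquad \hat\alpha\toP\alpha,\qquad \hat S\Rightarrow S,$$
and
$$\frac1k\sum_{i\ \mathrm{retained}}\epsilon_{(\hat R_i/\hat b,\ \hat\bT_i)}\Rightarrow\nu_\alpha\times S .$$
\end{thm}

\subsection{Accuracy of the rank transform}
Define the relative errors
$$\tau_i^j=\max\{\hat Y_i^j/Y_i^j,\ Y_i^j/\hat Y_i^j\}-1,\qquad \tau_i=\max_j\tau_i^j .$$
Then
\begin{equation}\label{lip}
|\hat R_i-R_i|\le\|\hat\bY_i-\bY_i\|\le\tau_i\,\bigl(\|\bY_i\|\wedge\|\hat\bY_i\|\bigr).
\end{equation}
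Bounds of the following type are classical \cite{SW}. We include the short proof.

\begin{lem}\label{ranks}
Let $\frac12<\beta<1$, let $p=p_n\ge1$ be any sequence, and let $k\to\infty$. Uniformly in $i$ and $j$,
\begin{enumerate}[(i)]
\item $\tau_i=O_P(1)$;
\item $\tau_i^j\le O_P(1)\,p^{-1/2}(1\vee pY_i^j/n)^\beta$;
\item $\tau_i\sqrt{r_i}/\log(k+r_i)=o_P(1)$.
\end{enumerate}
\end{lem}

\begin{proof}
Fix $j$. Let $U_{(1)}<\dots<U_{(n)}$ be the ordered values of the uniform variables $1/Y_i^j$, and put $M_r=nU_{(r)}/r-1$. If $r_i^j=r$, then $\hat Y_i^j/Y_i^j=1+M_r$. The sequence $M_n,M_{n-1},\dots,M_1$ is a martingale with $EM_r^2\le2/r$. By Doob's inequality,
\begin{equation}\label{doob}
E\max_{r\ge s}M_r^2\le8/s,\qquad s>0 .
\end{equation}
Thus $\max_rM_r=O_P(1)$, and $\min_{r\ge s}(1+M_r)\ge\frac12$ with probability at least $1-32/s$. For $r<s$ we have $1+M_r\ge nU_{(1)}/s$, and $P[nU_{(1)}\le\eps]\le\eps$. This proves (i), and it shows that $\tau_i^j\le O_P(1)|M_r|$.

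Applying \eqref{doob} on dyadic blocks gives
$$E\max_r\frac{pM_r^2}{(1\vee p/r)^{2\beta}}\le8+16\sum_{q\ge0}2^{q(1-2\beta)},\qquad
E\max_r\frac{rM_r^2}{\log^2(k+r)}\le\sum_{q\ge0}\frac{16}{\log^2(k+2^q)}\to0 .$$
The first bound gives (ii), since $1/r=\hat Y_i^j/n\le O_P(1)Y_i^j/n$. The second gives (iii), since $\sqrt r/\log(k+r)$ increases in $r$ when $k\ge8$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
Fix $0<c\le1$ and $T>2$.

{\bf Step 1:} We show that no false extremes are retained. More precisely, uniformly in $i$,
\begin{equation}\label{dom}
R_i^*\le O_P(1)R_i,\quad\text{and with high probability } R_i\le cb\text{ implies }R_i^*\le2cb .
\end{equation}
If $\F$ is not a coordinate cone, then \eqref{screen}, \eqref{lip} and Lemma \ref{ranks}(iii) give
\begin{equation}\label{ratio}
\max_{i\ \mathrm{retained}}|R_i/\hat R_i-1|\toP0,
\end{equation}
which implies \eqref{dom}.

If $\F$ is a coordinate cone, $\rho$ is monotone and the first claim follows from Lemma \ref{ranks}(i). Part (ii) of the lemma with $p=m$ gives $\tau_i^j\le o_P(1)(1\vee Y_i^j/b)$. Hence, for every fixed $T'$,
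\begin{equation}\label{trunc}
\max_{i,j}\bigl|(\hat Y_i^j/b)\wedge T'-(Y_i^j/b)\wedge T'\bigr|\toP0 .
\end{equation}
By \eqref{minmax}, the same holds for $\hat R_i$ and $R_i$. This proves the second claim.

{\bf Step 2:} We show that most true extremes are retained and correctly placed. Let $A$ be the set of $i$ with $cb<R_i\le Tb$. If $\F$ is not a coordinate cone, require also $\|\bT_i\|\le T$. Let $\operatorname{dist}$ be a metric on the compact space $[0,\infty]^d$. We claim that with high probability every $i\in A$ is retained, and that
\begin{equation}\label{match}
\max_{i\in A}\bigl\{|\hat R_i-R_i|/b+\operatorname{dist}(\hat\bT_i,\bT_i)\bigr\}\toP0 .
\end{equation}
For coordinate cones this follows from \eqref{trunc}. Otherwise $\|\bY_i\|\le T^2b$ on $A$, so $\max_A\tau_i=O_P(m^{-1/2})$, and \eqref{lip} gives \eqref{match}. Moreover, with high probability $\|\hat\bT_i\|\le2T$ and $r_i\ge m/(2T^2)$ on $A$. Since $k=o(m)$, condition \eqref{screen} then holds for large $n$.

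Let $B=\{i:R_i>cb\}\setminus A$. By \eqref{model}, $\limsup_nE|B|/k\to0$ as $T\to\infty$. By Potter's bound, $E[\log^2(R/cb)\mid R>cb]$ is bounded. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{rest}
\lim_{T\to\infty}\limsup_{n\to\infty}\frac1kE\sum_{i\in B}\Bigl(1+\log\frac{R_i}{cb}\Bigr)=0 .
\end{equation}

{\bf Step 3:} Let $h(x,\boldsymbol\theta)$ be continuous on $[0,\infty)\times[0,\infty]^d$, vanish for $x\le2c$, and satisfy $|h|\le C(1+\log_+x)$. Use \eqref{dom} for the indices with $R_i\le cb$, use \eqref{match} on $A$, and use \eqref{dom} and \eqref{rest} on $B$. This gives
$$\frac1k\sum_ih(R_i^*/b,\hat\bT_i)-\frac1k\sum_ih(R_i/b,\bT_i)\toP0 .$$
By \eqref{model} and Potter's bound, the second average has mean tending to $(\nu_\alpha\times S)(h)$ and variance $O(1/k)$. So the first average tends to $(\nu_\alpha\times S)(h)$ in probability.

Taking $h$ bounded, we obtain the last assertion of the theorem with $b$ in place of $\hat b$. Here we use that all the angular measures are carried by $\aleph$, so that weak convergence on $[0,\infty]^d$ and on $\aleph$ agree. In particular $k^{-1}\#\{i:R_i^*>xb\}\toP x^{-\alpha}$. Hence $\hat b/b\toP1$, and $b$ may be replaced by $\hat b$.

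The sets $\hat I$ and $\{i:R_i^*>b\}$ are nested and their sizes differ by $o_P(k)$, so $\hat S\Rightarrow S$. Finally, $k^{-1}\sum_i\log_+(R_i^*/xb)\toP x^{-\alpha}/\alpha$ for each $x>0$. By monotonicity in $x$ we may insert $x=\hat b/b$, which gives $\hat\alpha\toP\alpha$. \qed

\section{Deciding whether screening is needed}\label{sec:plain}

Let $\hat b^\circ$ and $\hat S^\circ$ be the estimators obtained by retaining all observations, whatever the cone. This is the direct analogue of the procedure in \cite{MR}.

Fix $\alpha>1$. Call an intermediate sequence $k$ {\it safe} for $\F$ if $\hat S^\circ\Rightarrow S$ for every distribution that satisfies \eqref{model} with $P[R>t]\sim ct^{-\alpha}$ for some $c>0$. For these distributions $m\asymp n^{1-1/\alpha}k^{1/\alpha}$. We consider two conditions, each in two equivalent forms:
\begin{align}
k/m^{2/3}\to\infty,\qquad&\text{that is,}\qquad k/n^{(2\alpha-2)/(3\alpha-2)}\to\infty;\label{k23}\\
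\liminf k/m^{1/2}>0,\qquad&\text{that is,}\qquad \liminf k/n^{(\alpha-1)/(2\alpha-1)}>0.\label{k12}
\end{align}
If $\F$ is a coordinate cone, every intermediate sequence is safe by Theorem \ref{main}.

\begin{thm}\label{sharp}
Suppose $\one\in\conv\F$ and $\F$ is not a coordinate cone.
\begin{enumerate}[(i)]
\item Condition \eqref{k23} is sufficient for $k$ to be safe, and \eqref{k12} is necessary.
\item If $\one$ is an interior point of $\conv\F$ in $\R^d$, then $k$ is safe if and only if \eqref{k23} holds.
\item If $\F\subset\{x^1\le\dots\le x^d\}$ after a permutation of the coordinates, then $k$ is safe if and only if \eqref{k12} holds.
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix \ref{app:suff} for sufficiency and Appendix \ref{app:nec} for necessity.
\end{proof}

Part (ii) covers wedges, and every non-coordinate cone that contains the axes. Part (iii) covers the diagonal in every dimension. For $\alpha=2$ the critical orders of $k$ are $n^{1/2}$ and $n^{1/3}$ respectively.

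\begin{cor}
Suppose $\one\in\conv\F$. Then every intermediate sequence is safe if and only if $\F$ is a coordinate cone. For $d=2$ the safe sequences are
\begin{enumerate}[(a)]
\item all intermediate sequences, if $\F$ is the union of the two axes;
\item those satisfying \eqref{k12}, if $\F$ lies on one side of the diagonal;
\item those satisfying \eqref{k23}, in all other cases.
\end{enumerate}
\end{cor}

\begin{proof}
The first claim follows from Theorems \ref{main} and \ref{sharp}(i). For $d=2$, the only admissible coordinate cone is the one in (a). If $\F$ has points strictly on both sides of the diagonal, then $\one$ is interior to $\conv\F$.
\end{proof}

\begin{rem}\label{slow}
Even a safe sequence can give a poor estimate. In the situation of Theorem \ref{sharp}(ii), there is a distribution as in Example \ref{ex:rays} with the following property. If \eqref{k23} holds, then for every $T$,
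$$\liminf_{n\to\infty}P\bigl[\hat S^\circ\{\|\boldsymbol\theta\|>T\}\ge c\,m^{2/3}/k\bigr]>0,$$
although $S$ has bounded support. Since $m/k\to\infty$, this error is of larger order than $k^{-1/3}$. The proof is in Step 2 of Appendix \ref{app:nec}.
\end{rem}

The proof of Theorem \ref{sharp} rests on counting false extremes. Put
$$W(x)=\#\{i:R_i\le b/4,\ \hat R_i>xb\}.$$

\begin{lem}\label{false}
Assume \eqref{model}, and suppose $\F$ is not a coordinate cone. If $W(1/2)=o_P(k)$, then $\hat b^\circ/b\toP1$ and $\hat S^\circ\Rightarrow S$. Conversely, if $\hat S^\circ\Rightarrow S$, then $W(2)=o_P(k)$.
\end{lem}

\begin{proof}
For the first claim, repeat Steps 2 and 3 above with $c=1/4$, with bounded $h$, and with $\hat R_i$ in place of $R_i^*$. For bounded $h$, Step 1 was needed only for the indices with $R_i\le cb$. These now contribute at most $CW(1/2)/k$.

For the converse, let $I^\circ$ index the $k$ largest $\hat R_i$. Consistency implies $\|\hat\bT_i\|\le k^{1/5}$ for all but $o_P(k)$ indices in $I^\circ$. All but $O_P(\sqrt k)$ observations have $\|\bY_i\|\le n/\sqrt k$, and for these $\tau_i=O_P(k^{-1/4})$ uniformly, by Lemma \ref{ranks}(ii). So by \eqref{lip}, all but $o_P(k)$ indices in $I^\circ$ satisfy $R_i\ge\frac34\hat R_i$.

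Since $k^{-1}\#\{i:R_i>3b/2\}\toP(2/3)^\alpha<1$, it follows that $\hat b^\circ\le2b$ with high probability. On that event, every index counted by $W(2)$ lies in $I^\circ$ and is one of the $o_P(k)$ exceptions.
\end{proof}

\section{Accuracy and probabilities of risk sets}\label{sec:risk}

In this section $\F$ is not a coordinate cone, so the screen \eqref{screen} is in force.

\subsection{Comparison with known margins}
Let $\tilde I,\tilde b,\tilde\alpha,\tilde S$ be defined like $\hat I,\hat b,\hat\alpha,\hat S$, but from the unobservable pairs $(R_i,\bT_i)$ and without screening. Let $\mathcal L$ be the class of functions $f:\aleph\to[-1,1]$ with
$$|f(\bx/\rho(\bx))-f(\by/\rho(\by))|\le\|\bx-\by\|/\rho(\bx),\qquad \bx,\by\notin\F .$$
It contains every $[-1,1]$-valued function that is $1$-Lipschitz in the variables $1/(1+\theta^j)$. It also contains a multiple of $g|_\aleph$ whenever $g$ is homogeneous of order one, Lipschitz, and zero on $\F$.

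We use two conditions. The first is that for some $a>0$, all large $t$, all $0<\delta\le1$ and all $T\ge1$,
\begin{equation}\label{mom}
P[t<R\le t(1+\delta),\ \|\bT\|\ge T]\le C\delta T^{-a}P[R>t].
\end{equation}
The limit $\nu_\alpha\times S$ has this property whenever $\int\|\boldsymbol\theta\|^a\,dS<\infty$. This is a moment condition of the kind in \cite[Theorem 5.1]{MR}. The second is the usual condition for asymptotic normality of the order statistic $\tilde b$:
\begin{equation}\label{loc}
\sqrt k\Bigl(\frac nkP\bigl[R>be^{u/\sqrt k}\bigr]-1\Bigr)\to-\alpha u,\qquad u\in\R .
\end{equation}
In Example \ref{ex:rays}, both conditions hold for every $a$ and every intermediate $k$.

\begin{thm}\label{oracle}
Assume \eqref{model}, \eqref{mom} and \eqref{loc}. Suppose that $a>3/2$, or that $k=O(m^\gamma)$ for some $0<\gamma<2a/3$. Then
$$|\hat\alpha-\tilde\alpha|+|\log(\hat b/\tilde b)|+\sup_{f\in\mathcal L}|\hat S(f)-\tilde S(f)|=o_P(k^{-1/2}).$$
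\end{thm}

\begin{proof}
See Appendix \ref{app:oracle}.
\end{proof}

When the axes are removed from the plane, the effect of ranks is known to be negligible for the estimators in \cite{DDFH,LEV}. Remark \ref{slow} shows that for a wedge this fails unless the data are screened.

\subsection{Risk sets}
Let $g$ be Lipschitz and homogeneous of order one, with $0\le g\le\rho$ and $S(g^\alpha)>0$. For the diagonal, one example is $g(\bx)=(x^1-x^2)_+/2$. For thresholds $t_n\ge b$ we estimate $p_n=P[g(\bY)>t_n]$ by the semi-parametric formula of \cite[Section 6]{MR},
$$\hat p_n=\frac kn\,(t_n/\hat b)^{-\hat\alpha}\,\hat S(g^{\hat\alpha}).$$
Put $x_n=t_n/b$, $\mu=S(g^\alpha\log g)/S(g^\alpha)\le0$, and
$$\omega_n^2=\alpha^2(\log x_n-\mu)^2+S(g^{2\alpha})/S(g^\alpha)^2 .$$

\begin{cor}
Assume the hypotheses of Theorem \ref{oracle}. Suppose also that the bias is negligible, in the sense that
\begin{equation}\label{bias}
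\sqrt k\sup_{x\ge1/2}\sqrt x\,\Bigl|\frac nkE[f(\bT);R>xb]-x^{-\alpha}S(f)\Bigr|\to0\quad\text{for }f=1\text{ and }f=g^\alpha,
\end{equation}
and $\sqrt k\log\{np_nx_n^\alpha/(kS(g^\alpha))\}=o(\omega_n)$. Then, in distribution,
$$\sqrt k(\hat\alpha-\alpha)\to N(0,\alpha^2),\qquad \frac{\sqrt k}{\omega_n}\log\frac{\hat p_n}{p_n}\to N(0,1).$$
The second limit remains true if $\omega_n$ is computed from $\hat\alpha,\hat b,\hat S$.
\end{cor}

\begin{proof}
Put $\mathbb G(h)=\sqrt k\{k^{-1}\sum_ih(R_i/b,\bT_i)-(\nu_\alpha\times S)(h)\}$, and let
$$h_0=1_{\{x>1\}},\qquad h_1=(\alpha\log x-1)h_0,\qquad h_2=\bigl(g^\alpha/S(g^\alpha)-1\bigr)h_0 .$$
These functions are orthogonal in $L^2(\nu_\alpha\times S)$, with squared norms $1$, $1$ and $S(g^{2\alpha})/S(g^\alpha)^2-1$. By Lyapunov's theorem, Potter's bound and \eqref{bias}, the variables $\mathbb G(h_q)$ converge jointly to independent centred normal variables with these variances.

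For $f=1$ and $f=g^\alpha$, Chebyshev's inequality and \eqref{bias} give
$$k^{-1/2}\sum_if(\bT_i)\bigl(1_{\{R_i>b\}}-1_{\{R_i>be^{u/\sqrt k}\}}\bigr)\toP\alpha uS(f).$$
By monotonicity the convergence is locally uniform in $u$. Also,
$$\frac1{\tilde\alpha}=\frac1k\sum_i\log_+\frac{R_i}b-\int_b^{\tilde b}\frac{\#\{i:R_i>t\}}{k}\,\frac{dt}t .$$
Therefore, up to terms $o_P(1)$,
$$\sqrt k\log\frac{\tilde b}b=\frac{\mathbb G(h_0)}\alpha,\qquad
\sqrt k(\tilde\alpha-\alpha)=-\alpha\mathbb G(h_1),\qquad
\sqrt k\log\frac{\tilde S(g^\alpha)}{S(g^\alpha)}=\mathbb G(h_2).$$
A multiple of $g^\alpha$ lies in $\mathcal L$, so by Theorem \ref{oracle} the same expansions hold for $\hat b,\hat\alpha,\hat S$. The mean value theorem and Theorem \ref{main} give $\log\{\hat S(g^{\hat\alpha})/\hat S(g^\alpha)\}=(\hat\alpha-\alpha)(\mu+o_P(1))$. Hence
$$\sqrt k\log(\hat p_n/p_n)=\mathbb G(h_0)+\alpha(\log x_n-\mu)\mathbb G(h_1)+\mathbb G(h_2)+o_P(\omega_n).$$
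By Theorem \ref{main}, the ratio of the estimated $\omega_n$ to the true one tends to $1$ in probability.
\end{proof}

\section{Concluding remarks}\label{sec:end}

Ranks identify the hidden limit measure on every cone. Off a diagonal or a wedge, however, unscreened ranks can fail when $k$ is small, which is the range favoured for avoiding bias.

Several issues remain. For $d\ge3$ there are cones covered by neither (ii) nor (iii) of Theorem \ref{sharp}. For them we have only the two bounds in (i), although Theorem \ref{main} still applies. We have not shown that the exponent $3/2$ in Theorem \ref{oracle} is best possible. The cone $\F$ is taken as known, and risk sets are specified on the Pareto scale, so sets given in the original units also require marginal tail estimates. Finally, the logarithm in \eqref{screen} was chosen for the asymptotic theory, and we have not studied its effect in small samples.

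\begin{thebibliography}{99}
\bibitem{BGT} N. H. Bingham, C. M. Goldie and J. L. Teugels. {\it Regular Variation}. Cambridge University Press, 1987.
\bibitem{DMR} B. Das, A. Mitra and S. I. Resnick. Living on the multidimensional edge: seeking hidden risks using regular variation. {\it Adv. Appl. Probab.} 45 (2013). arXiv:1108.5560.
\bibitem{DR15} B. Das and S. I. Resnick. Models with hidden regular variation: generation and detection. {\it Stoch. Syst.} 5 (2015).
\bibitem{DR17} B. Das and S. I. Resnick. Hidden regular variation under full and strong asymptotic dependence. {\it Extremes} 20 (2017). arXiv:1602.01262.
\bibitem{DDFH} G. Draisma, H. Drees, A. Ferreira and L. de Haan. Bivariate tail estimation: dependence in asymptotic independence. {\it Bernoulli} 10 (2004).
\bibitem{HR} J. E. Heffernan and S. I. Resnick. Hidden regular variation and the rank transform. {\it Adv. Appl. Probab.} 37 (2005).
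\bibitem{LEV} M. Lalancette, S. Engelke and S. Volgushev. Rank-based estimation under asymptotic dependence and independence, with applications to spatial extremes. {\it Ann. Statist.} 49 (2021). arXiv:2008.03349.
\bibitem{LT} A. W. Ledford and J. A. Tawn. Statistics for near independence in multivariate extreme values. {\it Biometrika} 83 (1996).
\bibitem{LRR} F. Lindskog, S. I. Resnick and J. Roy. Regularly varying measures on metric spaces: hidden regular variation and hidden jumps. {\it Probab. Surv.} 11 (2014).
\bibitem{MaR} K. Maulik and S. I. Resnick. Characterizations and examples of hidden regular variation. {\it Extremes} 7 (2004).
\bibitem{MR} A. Mitra and S. I. Resnick. Hidden regular variation: detection and estimation. arXiv:1001.5058, 2010.
\bibitem{R02} S. I. Resnick. Hidden regular variation, second order regular variation and asymptotic independence. {\it Extremes} 5 (2002).
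\bibitem{SW} G. R. Shorack and J. A. Wellner. {\it Empirical Processes with Applications to Statistics}. Wiley, 1986.
\bibitem{WR} T. Wang and S. I. Resnick. 2RV+HRV and testing for strong vs full dependence. arXiv:2312.16332.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{sharp}: sufficiency}\label{app:suff}

By Lemma \ref{false}, it is enough to show that $W(1/2)=o_P(k)$. Fix $\eps>0$. The expected number of observations with $\|\bY_i\|>n/(\eps k)$ is at most $d\eps k$, so we need only consider the others. By Lemma \ref{ranks}(ii) and \eqref{lip}, for any $p=p_n\ge1$,
\begin{equation}\label{abs}
\max\{|\hat R_i-R_i|:\|\bY_i\|\le n/p\}=O_P(np^{-3/2})=O_P(b\,mp^{-3/2}).
\end{equation}
Under \eqref{k23} this is $o_P(b)$ for $p=\eps k$. Thus \eqref{k23} is sufficient for every cone.

Now suppose that $\F\subset\{x^1\le\dots\le x^d\}$ and $k\ge c\sqrt m$.

{\bf Step 1:} We show that large components are close to each other. Let $\psi(y)=E[R;\|\bY\|\ge y]$. For $0<\delta<M$,
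$$\psi(y)\le\frac{d\delta b(y)}y+Mb(y)P\Bigl[R>\delta b(y),\ \|\bT\|\ge\frac y{Mb(y)}\Bigr]+E[R;R>Mb(y)].$$
Since $y/b(y)\to\infty$, the middle term is $o(b(y)/y)$ by \eqref{model}. The last term is asymptotic to $\frac\alpha{\alpha-1}M^{1-\alpha}b(y)/y$. Letting $\delta\to0$ and $M\to\infty$, we get $\psi(y)=o(b(y)/y)$.

Let $\phi_j(u)$ be the probability that exactly one of $Y^1,Y^j$ is at least $u$. The margins are equal, so $\phi_j(u)=2P[Y^j<u\le Y^1]$. The assumption on $\F$ gives $Y^1-Y^j\le2R$. Hence
\begin{equation}\label{flux}
E|Y^1\vee y-Y^j\vee y|=\int_y^\infty\phi_j(u)\,du\le4\psi(y).
\end{equation}

{\bf Step 2:} By \eqref{abs}, with high probability no observation with $\|\bY_i\|\le n/m^{3/4}$ contributes to $W(1/2)$. Cover the remaining range by shells $y\le\|\bY_i\|<2y$, where $y=2^qn/m^{3/4}\le n/(\eps k)$ and $q\ge0$. For these $y$ we have $y\ge b\to\infty$ and $b(y)\le Cb$. So $\psi(y/2)\le\eta_nb/y$ on all shells, for some $\eta_n\to0$.

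If $\bY$ lies in such a shell and has a component below $y/2$, then $\sum_j|Y^1\vee\frac y2-Y^j\vee\frac y2|\ge y/2$. By \eqref{flux}, the expected number of such observations is at most $C\eta_nnb/y^2$. The sum over the shells is at most $C\eta_n\sqrt m=o(k)$.

{\bf Step 3:} It remains to treat observations with $\bY_i=\bx\in[y/2,2y]^d$. Put $V^j=x^jr_i^j/n$, so that $\hat Y_i^j=x^j/V^j$. By Lemma \ref{ranks}(ii), with high probability $V^j\ge3/4$ for all these observations and all $j$. Comparing $\hat\bY_i$ with $\bx/V^1$ then gives
$$\hat R_i\le\tfrac43R_i+4y\max_j|V^1-V^j| .$$
So $i$ contributes to $W(1/2)$ only if $\max_j|V^1-V^j|>b/(24y)$.

Given $\bY_i=\bx$, the variable $n(V^1-V^j)$ equals $x^1-x^j$ plus a sum of $n-1$ independent copies of the centred variable
$$\xi=x^1\bigl(1_{\{Y^1\ge x^1\}}-1_{\{Y^j\ge x^1\}}\bigr)+\bigl(x^11_{\{Y^j\ge x^1\}}-x^j1_{\{Y^j\ge x^j\}}\bigr).$$
Its two terms have second moments $(x^1)^2\phi_j(x^1)$ and $|x^1-x^j|$. Since $|x^1-x^j|\le n$,
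$$E[(V^1-V^j)^2\mid\bY_i=\bx]\le\frac{8y^2\phi_j(x^1)+3|x^1-x^j|}n .$$
The density of $Y^1$ is at most $4/y^2$ on $[y/2,\infty)$. By \eqref{flux}, the integral of the right side over $[y/2,2y]^d$, against the law of $\bY$, is at most $C\psi(y/2)/n$.

By Markov's inequality, the expected number of these observations with $\max_j|V^1-V^j|>b/(24y)$ is at most $Cy^2\psi(y/2)/b^2\le C\eta_ny/b$. The sum over the shells is at most $C\eta_nm/(\eps k)=o(k)$. \qed

\section{Proof of Theorem \ref{sharp}: necessity}\label{app:nec}

We construct distributions for which $W(2)$ is not $o_P(k)$, and then apply Lemma \ref{false}. We use the Paley--Zygmund inequality in the following form: if $W'\ge0$, $EW'\ge cp$ and $EW'^2\le Cp^2$, then $P[W'\ge cp/2]\ge c^2/(4C)$.

{\bf Step 1: The ranks of one observation.} Take the distribution of Example \ref{ex:rays}, and write $\bv=\bv_1$ and $J=\{j:v^j>0\}$. Let $s\to\infty$ in such a way that $r=n/s\to\infty$. Condition on $L_1=1$ and $\zeta_1=s$, and put
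$$D^j=r_1^j-r/v^j=\sum_{i=1}^n1_{\{X_i^j\ge sv^j\}}-r/v^j,\qquad j\in J .$$
By the Lindeberg theorem, $\bD/\sqrt r$ tends in distribution to $N(\mathbf 0,\Sigma)$ on $\R^J$, where
\begin{equation}\label{cov}
\bl^\top\Sigma\bl=\sum_{q\le N}\int_0^\infty\chi_{\bl}(\bv_q/t)^2\,dt,\qquad
\chi_{\bl}(\bx)=\sum_{j\in J}\lambda^j1_{\{x^j\ge v^j\}} .
\end{equation}
Expanding $\hat Y_1^j=n/(r/v^j+D^j)$, we have with high probability
\begin{equation}\label{exp}
\hat Y_1^j=sv^j-\frac sr\Bigl\{(v^j)^2D^j+O\bigl(\|\bD\|^2/r\bigr)\Bigr\}\quad(j\in J),\qquad \hat Y_1^j\le2y_0\quad(j\notin J).
\end{equation}
The constant in the $O$ term depends only on $\bv$. The last bound holds because $Y_1^j\le y_0$ for $j\notin J$.

These statements remain true if we also condition on the value of a second observation. They hold along every admissible sequence $s$, so the lower bounds on probabilities derived from them below are uniform over the stated ranges of $s$.

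{\bf Step 2: The point $\one$ is interior to $\conv\F$.} We first find a ray of $\F$ from which rank noise can escape. Since $\F$ is closed and is not a coordinate cone, some open face $\{\bx:x^j>0\text{ iff }j\in J_0\}$ meets both $\F$ and its complement. The face is connected, so it contains points $\mathbf z\in\F$ and $\mathbf u\notin\F$ with $\|\mathbf u-\mathbf z\|<\frac12\min_{j\in J_0}z^j$.

Let $\bv$ be a point of $\F$ nearest to $\mathbf u$. Then $v^j>0$ for $j\in J_0$. So the unit vector $\bw=(\mathbf u-\bv)/\|\mathbf u-\bv\|$ vanishes outside $J=\{j:v^j>0\}$, and
\begin{equation}\label{ext}
\rho(\bv+t\bw)=t\quad\text{for all small }t>0 .
\end{equation}
This property is preserved when $\bv$ is multiplied by a positive constant.

The cone $\F$ contains a basis of $\R^d$. Subtracting small multiples of $\bv$ and of the basis vectors from $\one$ leaves a point of $\conv\F$. After rescaling $\bv$, we can therefore write $\one=\sum_{q\le N}\bv_q$, where $\bv_1=\bv$ and the $\bv_q\in\F$ span $\R^d$. Use these vectors in Example \ref{ex:rays}. If $\bl^\top\Sigma\bl=0$, then for every $q\le N$,
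$$0=\int_0^\infty\chi_{\bl}(\bv_q/t)\,dt=\sum_{j\in J}\lambda^jv_q^j/v^j ,$$
and so $\bl=\mathbf 0$. Thus $\Sigma$ is nonsingular.

Let $p=k\wedge m^{2/3}$ and $s\in[n/p,2n/p]$. Then $s/\sqrt r\ge np^{-3/2}\ge b$. By \eqref{exp}, with high probability $\hat\bY_1$ is within $2y_0$ of $s(\bv+\mathbf G/\sqrt r)$, where $\mathbf G$ vanishes outside $J$ and has a nonsingular normal limit on $\R^J$. With probability bounded away from zero, $\|\mathbf G-4\bw\|<1$, and then \eqref{ext} gives
$$\hat R_1\ge3s/\sqrt r-2y_0>2b,\qquad\text{while }R_1\le y_0 .$$

Let $W'$ count the $i$ with $L_i=1$, $\zeta_i\in[n/p,2n/p]$ and $\hat R_i>2b$. Then $EW'\ge cp$, and $W'$ is bounded by a binomial variable with mean at most $p$. Hence $W(2)\ge W'\ge cp/2$ with probability bounded away from zero. If \eqref{k23} fails, then $p\asymp k$ along a subsequence, and $k$ is not safe. This proves necessity in (ii). Since \eqref{k23} implies \eqref{k12}, it also proves necessity in (i) for these cones.

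If \eqref{k23} holds, then eventually $p=m^{2/3}$, and $\hat b^\circ/b\toP1$ by Appendix \ref{app:suff}. So with high probability all indices counted by $W'$ enter $\hat S^\circ$. On these indices $\tau_i=O_P(p^{-1/2})$ uniformly, and \eqref{lip} gives $\|\hat\bT_i\|\ge1/(2\tau_i)$. This proves Remark \ref{slow}.

{\bf Step 3: The point $\one$ is on the boundary of $\conv\F$.} Here the Gaussian noise may be degenerate, and we use exchanges of two neighbouring ranks instead. Take a supporting linear functional $\ell(\bx)=\sum_j\ell_jx^j$ with $\ell\le0$ on $\F$, $\ell(\one)=0$ and $\sum_j|\ell_j|=1$. Then $\rho\ge\ell$. We may assume $\ell_1>0$.

In Example \ref{ex:rays} we have $\ell(\bv_q)=0$ for all $q\le N$. Number these vectors so that $\bv=\bv_1$ has $v^1>0$. Put $\lambda^j=\ell_j(v^j)^2$, so that $\lambda^1>0$, and set
$$p_n=(\lambda^1m/6)^{1/2},\qquad s_n=n/p_n,\qquad\text{so that}\quad \lambda^1s_n^2/n=6b .$$
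Suppose \eqref{k12} fails. Restrict $n$ to a subsequence along which $k/\sqrt m\to0$, and which is so sparse that the intervals $I_n=(s_nv^1,2s_nv^1]$ are disjoint and lie above $y_0$. Cut $I_n$ into $K_n=\lceil p_n^2/k\rceil$ intervals, called cells, of equal Pareto probability $\pi_n\asymp k/(np_n)$. Their lengths are
$$O(s_n/K_n)=O(bk/p_n)=O\bigl(s_n^{1/\alpha}(k/p_n)^{1-1/\alpha}\bigr),$$
which is both $o(b)$ and $o(s_n^{1/\alpha})$.

Define $\bY'$ from $\bY$ as follows. If $Y^1$ falls in a cell of any $I_n$, redraw it independently from the Pareto law conditioned on that cell. This defines a single distribution, not depending on $n$, with standard Pareto margins. The bound on the lengths gives $P[\|\bY'-\bY\|>\eps t]=o(t^{-\alpha})$ for each $\eps>0$. So $\bY'$ satisfies \eqref{model} with the same $S$, and $P[R'>t]\sim P[R>t]$. We show that $\hat S^\circ$ is inconsistent for $\bY'$.

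{\bf Step 4: Counting exchanges.} Let $H$ be the number of ordered pairs $i\ne i'$ for which $Y_i^1$ and $Y_{i'}^1$ lie in the same cell of $I_n$. Since $n\pi_n\to0$,
$$EH=n(n-1)K_n\pi_n^2\asymp k,\qquad EH^2\le(EH)^2+4n^3K_n\pi_n^3+2EH=O(k^2).$$
Given that $(1,2)$ is such a pair, the probability that $L_1=L_2=1$ and $\zeta_1<\zeta_2$ tends to $(v^1)^2/2$. Condition on such values, with $\zeta_1=s\in(s_n,2s_n]$.

With high probability no third observation lies in the same cell. Also with high probability, no observation with $L_i>N$ has a component of size at least $s\min_{j\in J}v^j$. Indeed, the expected number of those is $O(ns_n^{-\alpha})=O(km^{-\alpha/2})\to0$.

We claim that for each $\eps>0$, the event
\begin{equation}\label{good}
\bl\cdot\bD\le0,\qquad\|\bD\|<\eps\sqrt r
\end{equation}
has conditional probability bounded away from zero. If $\bl^\top\Sigma\bl>0$, this follows from the symmetry of the normal limit. If $\bl^\top\Sigma\bl=0$, then \eqref{cov} and left continuity give $\chi_{\bl}(\bv_q/t)=0$ for all $t>0$ and $q\le N$. Since $\ell(\bv)=0$, we have $\bl\cdot\bD=\sum_i\chi_{\bl}(\bX_i/s)$, and this is zero with high probability. A centred normal law charges every neighbourhood of the origin, so the claim holds in this case too.

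For small $\eps$ and large $n$, \eqref{exp} and \eqref{good} give $\ell(\hat\bY_1)\ge-\frac14\lambda^1s/r$. Independently, with probability $1/2$, redrawing reverses the order of $Y_1^1$ and $Y_2^1$. This lowers $r_1^1$ by one and changes no other anti-rank of observation $1$. It therefore raises $\hat Y_1^1$ by $(1+o(1))(v^1)^2s/r$. After redrawing,
$$\hat R_1'\ge\ell(\hat\bY_1')\ge\tfrac12\lambda^1s/r\ge\tfrac12\lambda^1s_n^2/n=3b,\qquad R_1'\le y_0+o(b).$$

Let $W'\le H$ count the pairs $(i,i')$ that are alone in their cell, have $L_i=1$, and satisfy $\hat R_i'\ge3b$. We have shown that $EW'\ge ck$. Different pairs have different first indices, so $W(2)\ge W'$ for the sample from $\bY'$ when $n$ is large. By the Paley--Zygmund inequality, $W(2)$ is not $o_P(k)$. This completes the proof of necessity in (i), and hence in (iii). \qed

\section{Proof of Theorem \ref{oracle}}\label{app:oracle}

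Choose $\beta\in(\frac12,1)$ and $\kappa>0$ with $\kappa\beta<1$ and $\kappa(1+\beta)<a$. If $a>3/2$ we can take $\kappa>1$, and otherwise we can take $\gamma<\kappa<1$. Put $\kappa'=\kappa\wedge1$. Since $k=o(m)$, in both cases
\begin{equation}\label{small}
k\bigl(m^{-\kappa'/2}+m^{-\kappa/2}\log^\kappa m\bigr)=o(\sqrt k).
\end{equation}

{\bf Step 1:} We bound the total error in the radii and angles. For $R_i>b/4$ put
$$\sigma_i=m^{-1/2}\|\bT_i\|^{1+\beta}(4R_i/b)^\beta .$$
By Lemma \ref{ranks}(ii) with $p=m$, we have $\|\bT_i\|\tau_i\le O_P(1)\sigma_i$ uniformly in these $i$. Next,
$$\log(k+r_i)/\sqrt{r_i}\le m^{-1/2}\log(2m)\,(1\vee m/r_i)^{1/2},$$
and $m/r_i\le O_P(1)\|\bY_i\|/b$ by Lemma \ref{ranks}(i). So $\|\bT_i\|\log(k+r_i)/\sqrt{r_i}\le O_P(1)\sigma_i\log m$.

For a constant $K$, split $\{i:R_i>b/4\}$ into $A=\{i:K\sigma_i\log m\le1\}$ and its complement $B$. By the bounds just obtained, together with \eqref{lip} and \eqref{ratio}, we can choose $K$ so that the following hold, for large $n$, with probability as close to one as we wish:
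\begin{enumerate}[(a)]
\item $R_i^*\le2R_i$ for all $i$;
\item every $i\in A$ is retained, and $|\log(R_i^*/R_i)|+\sup_{f\in\mathcal L}|f(\hat\bT_i)-f(\bT_i)|\le K\sigma_i$.
\end{enumerate}
We work on this event. Define
$$\Delta=\sum_{i\in A}K\sigma_i+\sum_{i\in B}\log(32R_i/b),$$
and note that each term of the second sum exceeds $2$. Apply \eqref{mom} with $\delta=1$ on the dyadic shells of $R$, and sum using Potter's bound. This gives
$$E\bigl[(\sqrt m\,\sigma_1)^\kappa\log(32R_1/b);\ R_1>b/4\bigr]\le Ck/n .$$
On $A$ we have $K\sigma_i\le(K\sigma_i)^{\kappa'}$, and on $B$ we have $1\le(K\sigma_i\log m)^\kappa$. By \eqref{small}, $E\Delta=o(\sqrt k)$.

{\bf Step 2:} We count the observations that cross a fixed threshold. For fixed $u\in\R$ let $b_u=be^{u/\sqrt k}$. Let $\Gamma(u)$ be the number of $i$ for which exactly one of $R_i,R_i^*$ exceeds $b_u$. By (a), such an index lies in $A\cup B$. If it lies in $A$, then by (b) we have $R_i\le2b$ and
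$$|\log(R_i/b_u)|\le\min\bigl\{8Km^{-1/2}\|\bT_i\|^{1+\beta},\ 1/\log m\bigr\}.$$
Split according to $2^q\le\|\bT_i\|<2^{q+1}$ and use \eqref{mom}. The expected number of observations satisfying the last inequality is at most
$$Ck\sum_{q\ge0}2^{-qa}\bigl(m^{-1/2}2^{q(1+\beta)}\bigr)^{\kappa'}=O(km^{-\kappa'/2}).$$
Since $|B|\le\Delta$, we conclude that $\Gamma(u)=o_P(\sqrt k)$.

{\bf Step 3:} We pass to the random thresholds. Put $Q(u)=k^{-1/2}(\#\{i:R_i>b_u\}-k)$, and define $Q^*(u)$ in the same way from the $R_i^*$. By \eqref{loc} and Chebyshev's inequality, $Q(0)=O_P(1)$ and $Q(u)=Q(0)-\alpha u+o_P(1)$. By Step 2, $Q^*(u)$ has the same expansion. Both processes are monotone, so the expansions are locally uniform in $u$.

Now $\tilde b>b_u$ if and only if $Q(u)\ge0$, and $\hat b>b_u$ if and only if $Q^*(u)\ge0$. Hence $\sqrt k\log(\tilde b/b)$ and $\sqrt k\log(\hat b/b)$ both equal $Q(0)/\alpha+o_P(1)$. This gives $\log(\hat b/\tilde b)=o_P(k^{-1/2})$.

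The sets $\tilde I$ and $\{i:R_i>b_u\}$ are nested, and so are $\hat I$ and $\{i:R_i^*>b_u\}$. Therefore, for every $u$,
$$|\hat I\triangle\tilde I|\le\sqrt k\,\bigl(|Q(u)|+|Q^*(u)|\bigr)+\Gamma(u).$$
Take for $u$ the point of a fixed finite grid nearest to $Q(0)/\alpha$. Letting the grid become long and fine shows that $|\hat I\triangle\tilde I|=o_P(\sqrt k)$.

Finally, when $\hat b\wedge\tilde b\ge b/2$, properties (a) and (b) give
\begin{align*}
k\sup_{f\in\mathcal L}|\hat S(f)-\tilde S(f)|&\le\Delta+|\hat I\triangle\tilde I|,\\
k\,|1/\hat\alpha-1/\tilde\alpha|&\le\Delta+\#\{i:R_i>b/2\}\,|\log(\hat b/\tilde b)| .
\end{align*}
Both right sides are $o_P(\sqrt k)$. Since $\hat\alpha\toP\alpha$, the theorem follows. \qed

\end{document}
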